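# An Elementary Proof of Fast Finite-Time Stability for a Geometric Extended State Observer on SE(3) under Constant Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article gives a self-contained stability proof for the extended state observer on SE(3) designed by Wang, Hamrah, Sanyal and Glauser. For constant disturbances and exact measurements, the translational estimation error is globally fast finite-time stable, and the rotational estimation error is almost globally fast finite-time stable. Two energy identities settle the underlying differentiator, and one further estimate serves both parts of the observer. The almost global statement follows by comparing pairs of solutions. No matrix Lyapunov equation, topological equivalence or invariant manifold theorem is used. The proof holds for all positive gains, so the gain constraints of the original theorems are unnecessary.

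## I. Introduction

A rotorcraft flying in disturbed air is subject to unknown forces and torques. Active disturbance rejection control estimates them with an extended state observer (ESO) and cancels them by feedback. Its guarantees therefore rest on the stability of the observer.

Wang et al. [1] design an ESO directly on SE(3) and identify it as their major contribution. Their result has three parts [1, Theorems 1–3]. A Hölder-continuous differentiator is fast finite-time stable (FFTS). For constant disturbances and suitably constrained gains, the translational ESO is FFTS, and the rotational ESO is almost globally FFTS (AG-FFTS).

The existing analysis follows the Lyapunov theory of the super-twisting algorithm. Moreno and Osorio [3], [4] introduce Lyapunov functions that are quadratic in a transformed state, and Nagesh and Edwards [5] treat a vector version. Wang et al. [1] solve a matrix Lyapunov equation, augment it to dimension $2n$, and estimate eigenvalues of a matrix product. They then carry out a separate calculation for each observer. Their later article [2] adds a weight to the translational Lyapunov function, which removes one gain constraint but retains $\kappa>1/2$. Kashyap and Keshavan [6] also use augmented matrices, for a related controller.

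The almost global statement is more delicate. For smooth cascades with hyperbolic equilibria, Welde et al. [8] obtain such statements from the stable manifold theorem. Here the vector field is not Lipschitz at the equilibria, and distinct solutions merge. The proof in [1] appeals to a topological equivalence with a Lipschitz observer, by analogy with Bohn and Sanyal [7], but does not construct it.

This article proves all three parts, with the following simplifications.

- The differentiator is handled by adding two energy identities. Their sum is the function of [3], adapted to the present nonlinearity, and is one member of the family used in [1]. Splitting it in two makes the matrix analysis unnecessary.
- A single estimate covers translation and rotation, for all positive gains. The change of variables is from [1], and the use of a weight is from [2].
- The exceptional initial states are shown directly to have measure zero, using Grönwall's inequality and Fubini's theorem. The comparison of two solutions by an indefinite quadratic form is the classical cone condition, as used for example by Zgliczyński [9]. The point here is that the singular term of the observer enforces this condition. This step is longer than the paragraph it replaces in [1], which refers the argument elsewhere.

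The tracking controllers [1, Theorems 4–5] and the robustness corollaries of [1] are applications of the observer analysis and are not treated here.

Section II collects two elementary lemmas, and Section III treats the differentiator. Section IV formulates the estimation problem. Section V proves the observer theorems, and Section VI concludes.

## II. Preliminaries

Throughout,
$$
p\in\,]1,2[,\qquad a=\frac{p}{3p-2}\in\,]\tfrac12,1[,\qquad \beta=\frac2p-1\in\,]0,1[ .
$$
Uniqueness of solutions is not assumed. A *null set* is a set of measure zero.

**Lemma 1 (Fast finite-time decay, cf. [10]).** *Let $V(t)\ge0$ be continuous and let $\gamma_1,\gamma_2>0$. Suppose that*
$$
\dot V\le-\gamma_1V-\gamma_2V^{1/p}\tag{1}
$$
*at all but countably many of the times at which $V>0$. Then $V$ is nonincreasing and vanishes for $t\ge\Theta(V(0))$, where*
$$
\Theta(v)=\frac{p}{\gamma_1(p-1)}\ln\Big(1+\frac{\gamma_1}{\gamma_2}v^{1-1/p}\Big).
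$$

*Proof.* A continuous function whose derivative is nonpositive outside a countable set is nonincreasing. Since $\Theta'(v)=(\gamma_1v+\gamma_2v^{1/p})^{-1}$, this applies to $\Theta(V(t))+t$ on every interval where $V>0$. ∎

**Definition 1.** An equilibrium is *FFTS* if a continuous positive definite function with compact sublevel sets satisfies the hypothesis of Lemma 1 along all solutions starting near it. It is *globally FFTS* if this holds along all solutions. It is *AG-FFTS* if it is FFTS and, outside a null set of initial states, every solution reaches it in finite time.

Inequality (1) is the criterion used in [1]. Exceptional times are needed there too, because the Lyapunov function of [1] is not differentiable everywhere.

**Lemma 2 (Power maps).** *Let $0<r<1$ and $k\ge0$. Put $\rho(x)=k+\|x\|^{r-1}$ and $F(x)=\rho(x)x$, with $F(0)=0$.*

*(i) For $x\ne0$, the Jacobian $F'(x)$ is symmetric, with eigenvalues between $k+r\|x\|^{r-1}$ and $\rho(x)$.*

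*(ii) For $x\ne0$ and all $y$, $\|F(x)-F(y)\|\le2\rho(x)\|x-y\|$.*

*(iii) If $x(t)$ is $C^1$ on a compact interval and $\dot x\neq0$ wherever $x=0$, then $\rho(x(t))$ is integrable.*

*Proof.* (i) We have $F'(x)=\rho(x)I-(1-r)\|x\|^{r-3}xx^{\mathsf T}$.

(ii) It suffices to take $k=0$ and, by scaling, $\|x\|=1$. Then $F(x)=x$ and
$$
\|F(y)-y\|=\big|\|y\|^r-\|y\|\big|\le\big|1-\|y\|\big|\le\|x-y\|.
$$
The triangle inequality gives the claim.

(iii) There are finitely many zeros $t_j$, and near each of them $\rho(x(t))=O(|t-t_j|^{r-1})$. ∎

## III. The Hölder-Continuous Differentiator

For $k_3>0$ and $x\in\mathbb R^n$, define
$$
\phi_1(x)=(k_3+\|x\|^{a-1})x,\qquad
\phi_2(x)=\phi_1'(x)\phi_1(x)=(k_3+a\|x\|^{a-1})\phi_1(x),
$$
with $\phi_1(0)=\phi_2(0)=0$. These are the functions of [1]. Both are continuous because $a>1/2$.

**Theorem 1.** *For all $k_1,k_2,k_3>0$, the origin of*
$$
\dot e_1=-k_1\phi_1(e_1)+e_2,\qquad \dot e_2=-k_2\phi_2(e_1)\tag{2}
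$$
*is globally FFTS. Specifically, the function*
$$
V(e_1,e_2)=\|\phi_1(e_1)\|^2+\frac{\|e_2\|^2+\|e_2-k_1\phi_1(e_1)\|^2}{2k_2}
$$
*satisfies, at all but countably many times,*
$$
\dot V\le-\gamma\,(k_3V+aV^{1/p}),\qquad \gamma=\frac{2k_1k_2}{k_1^2+3k_2}.\tag{3}
$$

*Proof.* Put $u=\phi_1(e_1)$ and $w=e_2-k_1u$. Where $e_1\ne0$, put $M=\phi_1'(e_1)$. Then $\dot u=Mw$ and $\dot e_2=-k_2Mu$. Since $M$ is symmetric, the energies $V_1=k_2\|u\|^2+\|e_2\|^2$ and $V_2=k_2\|u\|^2+\|w\|^2$ satisfy
$$
\dot V_1=-2k_1k_2\,u^{\mathsf T}Mu,\qquad \dot V_2=-2k_1\,w^{\mathsf T}Mw.
$$
Cauchy–Schwarz gives $\|e_2\|^2=\|w+k_1u\|^2\le(1+k_1^2/k_2)V_2$. Hence $2k_2V=V_1+V_2\le(3+k_1^2/k_2)V_2$. Adding the two identities and using Lemma 2(i), we obtain
$$
\dot V\le-\gamma\,(k_3+a\|e_1\|^{a-1})\,V .
$$
Since $\|e_1\|^{2a}\le V$, we have $\|e_1\|^{a-1}\ge V^{1/p-1}$. This gives (3) wherever $e_1\neq0$.

If $e_1=0$ and $V>0$, then $\dot e_1=e_2\ne0$. Such times are isolated, hence countable, and Lemma 1 applies. After $V$ reaches zero, (3) is trivial. ∎

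## IV. Problem Formulation

### A. Vehicle model and estimation errors

The vehicle has mass $m$, inertia matrix $J$ and pose $(b,R)\in\mathrm{SE}(3)$. It obeys
$$
\begin{aligned}
\dot b&=v, & m\dot v&=mg\mathbf e_3-fR\mathbf e_3+\varphi_D,\\
\dot R&=R\Omega^\times, & J\dot\Omega&=J\Omega\times\Omega+\tau+\tau_D,
\end{aligned}\tag{4}
$$
where $x^\times y=x\times y$ and $\mathbf e_1,\mathbf e_2,\mathbf e_3$ is the standard basis. The state, the thrust $f$ and the control torque $\tau$ are known. The disturbances $\varphi_D$ and $\tau_D$ are unknown. With hats denoting estimates, the errors are
$$
\begin{aligned}
e_b&=b-\hat b, & e_v&=v-\hat v, & e_\varphi&=\varphi_D-\hat\varphi_D,\\
E&=\hat R^{\mathsf T}R, & e_\Omega&=\Omega-E^{\mathsf T}\hat\Omega, & e_\tau&=\tau_D-\hat\tau_D.
\end{aligned}
$$

### B. Morse function on SO(3)

Let $K=\operatorname{diag}(K_1,K_2,K_3)$ with $K_1>K_2>K_3>0$, and define
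$$
U_K(R)=\operatorname{tr}\big(K(I-R)\big),\qquad
s_K(R)=\sum_{i=1}^3K_i(R^{\mathsf T}\mathbf e_i)\times\mathbf e_i .
$$
Note that $U_K(R)=\sum_iK_i(1-R_{ii})>0$ for $R\ne I$. The following facts are standard (cf. [7]). Their proof is included for completeness.

**Lemma 3.** *(i) If $\dot R=R\Omega^\times$, then $\dot U_K=s_K^{\mathsf T}\Omega$.*

*(ii) The zero set $C$ of $s_K$ consists of the four diagonal rotations. For $D\in C$,*
$$
s_K(D\exp x^\times)=H_Dx+O(\|x\|^2),
$$
*where $H_D$ is diagonal and invertible, and has a negative entry if $D\ne I$.*

*(iii) If $\mathcal N\subset\mathrm{SO}(3)$ is closed and $\mathcal N\cap C=\{I\}$, then $\|s_K\|^2\ge c\,U_K$ on $\mathcal N$ for some $c>0$.*

*Proof.* We have $s_K(R)^\times=KR-R^{\mathsf T}K$, so $\dot U_K=-\operatorname{tr}(KR\Omega^\times)=s_K^{\mathsf T}\Omega$.

If $s_K(R)=0$, then $KR$ is symmetric and $(KR)^2=K^2$. Thus $KR$ commutes with $K^2$, whose diagonal entries are distinct, so $R$ is diagonal. The converse is clear. Differentiation at $D$ gives $H_D=\operatorname{tr}(KD)I-KD$. Its diagonal entries are $K_iD_{ii}+K_jD_{jj}$ with $i\ne j$, which proves (ii).

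Statement (iii) holds near $I$, because $H_I$ is invertible and $U_K(\exp x^\times)=O(\|x\|^2)$. It holds on the rest of $\mathcal N$ by compactness. ∎

## V. Stability of the Extended State Observer on SE(3)

Each observer has its own gains $k_1,k_2,k_3,\kappa>0$. In this section,
$$
\rho(x)=1+\|x\|^{\beta-1},\qquad \sigma(x)=\rho(x)x,\qquad\sigma(0)=0 .
$$
The observers contain a term $\frac{d}{dt}\sigma(\cdot)$. In [1] it is expanded by the chain rule, and the expansion is undefined where the argument vanishes. As in the proofs of [1], we work with the transformed error equations, which are (5)–(7) below. Their right-hand sides are continuous, and solutions are understood in those variables.

### A. ESO for Translational Motion

**Proposition 1 (Translational ESO of [1]).** *Let $\psi=e_v+\kappa\sigma(e_b)$ and $\xi=m^{-1}e_\varphi$, and consider*
$$
\begin{aligned}
\dot{\hat b}&=\hat v,\qquad \dot{\hat\varphi}_D=mk_2\phi_2(\psi),\\
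m\dot{\hat v}&=mg\mathbf e_3-fR\mathbf e_3+\hat\varphi_D+mk_1\phi_1(\psi)+m\kappa\tfrac{d}{dt}\sigma(e_b).
\end{aligned}
$$
*If $\varphi_D$ is constant, the errors satisfy*
$$
\dot\psi=-k_1\phi_1(\psi)+\xi,\qquad\dot\xi=-k_2\phi_2(\psi),\tag{5}
$$
$$
\dot e_b=\psi-\kappa\sigma(e_b).\tag{6}
$$

*Proof.* Subtract the observer equations from (4). ∎

**Theorem 2.** *For constant $\varphi_D$ and all positive gains, the equilibrium $(e_b,e_v,e_\varphi)=(0,0,0)$ is globally FFTS.*

*Proof.* Put $s=e_b$ and $U=\frac12\|e_b\|^2$. We use only the identity
$$
\dot U=s^{\mathsf T}\big(\psi-\kappa\sigma(s)\big)=s^{\mathsf T}\psi-\kappa\|s\|^2-\kappa\|s\|^{2/p}
$$
and the bound $\|s\|^2\ge cU$, here with $c=2$.

Let $W=V(\psi,\xi)+\mu U$ with $\mu=\gamma\kappa k_3^3$. Since $k_3^2\|\psi\|^2\le V$, Young's inequality gives $\mu s^{\mathsf T}\psi\le\frac12\mu\kappa\|s\|^2+\frac12\gamma k_3V$. By (3), at all but countably many times,
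$$
\dot W\le-\tfrac12\gamma k_3V-\gamma aV^{1/p}-\tfrac12\mu\kappa\|s\|^2-\mu\kappa\|s\|^{2/p}.\tag{W1}
$$
Now use $\|s\|^2\ge cU$ and $(x+y)^{1/p}\le x^{1/p}+y^{1/p}$ to obtain
$$
\dot W\le-\tfrac12\min\{\gamma k_3,\kappa c\}\,W-\min\{\gamma a,\kappa c^{1/p}\mu^{1-1/p}\}\,W^{1/p}.\tag{W2}
$$
The function $W$ is continuous and positive definite in $(e_b,e_v,e_\varphi)$, and its sublevel sets are compact. Lemma 1 completes the proof. ∎

### B. ESO for Rotational Motion

**Proposition 2 (Rotational ESO of [1]).** *Let $\psi=e_\Omega+\kappa\sigma(s_K(E))$ and $\xi=J^{-1}e_\tau$, and consider*
$$
\begin{aligned}
\dot{\hat R}&=\hat R\hat\Omega^\times,\qquad \dot{\hat\tau}_D=k_2J\phi_2(\psi),\\
\dot{\hat\Omega}&=E\Big[J^{-1}(J\Omega\times\Omega+\tau+\hat\tau_D)+k_1\phi_1(\psi)
+\kappa\tfrac{d}{dt}\sigma(s_K(E))+e_\Omega^\times E^{\mathsf T}\hat\Omega\Big].
\end{aligned}
$$
*If $\tau_D$ is constant, the errors satisfy (5) and*
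$$
\dot E=E\big(\psi-\kappa\sigma(s_K(E))\big)^\times.\tag{7}
$$

*Proof.* Differentiation gives $\dot E=Ee_\Omega^\times$ and $\dot e_\Omega=\dot\Omega+e_\Omega^\times E^{\mathsf T}\hat\Omega-E^{\mathsf T}\dot{\hat\Omega}$. Substitute (4) and the observer equations. ∎

The map $(E,e_\Omega,e_\tau)\mapsto(E,\psi,\xi)$ is a homeomorphism, and it is affine for each fixed $E$. It and its inverse therefore preserve null sets.

**Theorem 3.** *For constant $\tau_D$ and all positive gains, the equilibrium $(E,e_\Omega,e_\tau)=(I,0,0)$ is AG-FFTS. The initial states from which some solution fails to reach it form a closed null set.*

*Proof.* **Step 1: Stability and reduction.** Take $s=s_K(E)$ and $U=U_K(E)$ in the proof of Theorem 2. By Lemma 3(i), (W1) holds along every solution. Thus $W$ is nonincreasing, and solutions are bounded and exist for all $t\ge0$.

By Lemma 3(iii), (W2) holds while $E$ lies in any given closed set $\mathcal N$ with $\mathcal N\cap C=\{I\}$. In particular, it holds on $\{W\le\varepsilon\}$ for some $\varepsilon>0$. Hence the equilibrium is FFTS, and every solution that enters $\{W<\varepsilon\}$ reaches it in finite time.

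Call a solution *exceptional* if $W\ge\varepsilon$ for all time. The initial states of exceptional solutions form a closed set, by the Arzelà–Ascoli theorem. By (W1), $s_K(E(t))$ is square integrable. Its derivative is bounded, so it tends to zero. Since $V$ vanishes eventually, $E(t)$ tends to a point of $C\setminus\{I\}$ along every exceptional solution.

By Fubini's theorem, it now suffices to fix $\psi(0),\xi(0)$ with $\psi(0)\times\xi(0)\ne0$, and to show that the exceptional values of $E(0)$ form a null set.

**Step 2: The input $\psi$ does not vanish before it settles.** Let $T>0$ be the first zero of $\psi$, which exists by Theorem 1. Before $T$, the solution of (5) stays where that system is smooth, so it is unique. It satisfies
$$
\frac{d}{dt}(\psi\times\xi)=-k_1\big(k_3+\|\psi\|^{a-1}\big)\,\psi\times\xi .
$$
If $\dot\psi(T)=\xi(T)\ne0$, the scalar coefficient is integrable on $[0,T]$ by Lemma 2(iii). Then $\psi(T)\times\xi(T)\ne0$, contradicting $\psi(T)=0$. Hence $\xi(T)=0$, and $\psi$ remains zero afterwards.

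We may therefore regard (7) as an equation on $\mathrm{SO}(3)$ with a fixed bounded input $\psi(t)$, which is nonzero exactly when $t<T$.

**Step 3: Two solutions near an undesired equilibrium.** Fix $D\in C\setminus\{I\}$ and put $H=H_D$. In the chart $E=D\exp x^\times$, equation (7) reads
$$
\dot x=X(t,x)=B(x)\big(\psi(t)-\kappa\sigma(s)\big),\qquad s=s_K(D\exp x^\times),
$$
where $B$ is smooth, $B(0)=I$ and $\partial_xs=H+O(\|x\|)$. For small $x\ne0$, Lemma 2(i) gives $\beta\rho(s)I\preceq\sigma'(s)\preceq\rho(s)I$. Therefore, uniformly in $t$ and for every $z\in\mathbb R^3$,
$$
z^{\mathsf T}H\,\partial_xX\,z\le-\kappa\beta\rho(s)\|Hz\|^2+O\big(1+\rho(s)\|x\|\big)\|z\|^2 .
$$
The matrix $H$ is invertible, and $\rho(s)\to\infty$ as $x\to0$. Thus the right-hand side is nonpositive for all $x\neq0$ in a small ball $\mathcal B_D$ about the origin. Integration along segments gives
$$
(x-y)^{\mathsf T}H\big(X(t,x)-X(t,y)\big)\le0\qquad(x,y\in\mathcal B_D),
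$$
where segments through the origin are covered by continuity.

For $t_0\ge0$, let $Z(D,t_0)$ be the set of values at time $t_0$ of solutions that stay in $\mathcal B_D$ from then on and tend to $D$. For two such solutions, $(x-y)^{\mathsf T}H(x-y)$ is nonincreasing and tends to zero. It is therefore nonnegative for any two points of $Z(D,t_0)$, and for any two points of its closure.

Since $H$ has a negative diagonal entry, every line parallel to the corresponding axis meets this closure at most once. By Fubini's theorem, $Z(D,t_0)$ is null.

**Step 4: Return to the initial time.** Let $E$ be an exceptional solution. If it lies in $C$ at some time $t\ge T$, let $t_*$ be the first such time and hold $E$ constant afterwards. The result is still an exceptional solution with the same initial value. If there is no such time, put $t_*=\infty$.

In both cases $E$ has a limit $D\ne I$, and $E(t_0)\in Z(D,t_0)$ for some rational $t_0\in\,]0,t_*[$. Any zero of $s_K(E(t))$ in $[0,t_0]$ occurs before $T$. The derivative at such a zero is $H_{E(t)}\psi(t)$, which is nonzero by Step 2. Lemma 2(iii) then gives an integer $N$ with
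$$
\int_0^{t_0}\rho\big(s_K(E(t))\big)\,dt\le N .
$$

Let $\tilde E$ be any solution of (7) with the same input. By Lemma 2(ii), almost everywhere on $[0,t_0]$,
$$
\big\|\tfrac{d}{dt}(E-\tilde E)\big\|\le L\,\rho\big(s_K(E)\big)\,\|E-\tilde E\|,
$$
where $L$ depends only on $K$, $\kappa$ and $\sup\|\psi\|$. Grönwall's inequality, applied backward in time, yields
$$
\|E(0)-\tilde E(0)\|\le e^{LN}\|E(t_0)-\tilde E(t_0)\| .
$$
Consequently, the initial attitudes of all exceptional solutions with the same triple $(D,t_0,N)$ form a Lipschitz image of a subset of $Z(D,t_0)$. This image is null, because Lipschitz maps preserve sets of zero three-dimensional Hausdorff measure. There are only countably many triples, so the exceptional initial attitudes form a null set. ∎

**Remark 1 (Domain of the decay estimate).** Inequality (W2) cannot hold on the whole rotational state space, because the three points $(D,0,0)$ with $D\in C\setminus\{I\}$ are equilibria. The corresponding inequality in [1] relies on a bound stated on
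$$
\mathcal S=\{R\in\mathrm{SO}(3):\ R_{ii}\ge0,\ R_{ij}R_{ji}\le0\ \text{for all } i\ne j\}.
$$
This is one of the sets $\mathcal N$ allowed in Step 1.

**Remark 2 (Observer gains).** Propositions 1 and 2 of [1] require $\kappa>1/2$ and an eigenvalue inequality involving $k_3$. Neither is used above. In particular, Theorems 2 and 3 cover the values $\kappa=0.1$ and $\kappa=0.3$ used in the first set of simulations in [1].

## VI. Conclusion

For constant disturbances and exact measurements, the ESO of [1] is globally FFTS in translation and AG-FFTS in rotation, for every choice of positive gains. The decay estimates follow from two energy identities and one application of Young's inequality. The almost global statement follows from a monotonicity property of pairs of solutions near each undesired equilibrium, together with a backward Grönwall estimate.

## References

[1] N. Wang, R. Hamrah, A. K. Sanyal, and M. N. Glauser, "Geometric active disturbance rejection control of rotorcraft on SE(3) with fast finite-time stability," arXiv:2306.08090, 2023.

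[2] N. Wang, R. Hamrah, A. K. Sanyal, and M. N. Glauser, "Geometric extended state observer on SE(3) with fast finite-time stability: Theory and validation on a rotorcraft aerial vehicle," arXiv:2307.08762, 2023. See also *Aerospace Science and Technology*, vol. 155, 109596, 2024.

[3] J. A. Moreno and M. Osorio, "A Lyapunov approach to second-order sliding mode controllers and observers," in *Proc. IEEE Conference on Decision and Control*, 2008, pp. 2856–2861.

[4] J. A. Moreno and M. Osorio, "Strict Lyapunov functions for the super-twisting algorithm," *IEEE Transactions on Automatic Control*, vol. 57, no. 4, pp. 1035–1040, 2012.

[5] I. Nagesh and C. Edwards, "A multivariable super-twisting sliding mode approach," *Automatica*, vol. 50, no. 3, pp. 984–988, 2014.

[6] C. S. Kashyap and J. Keshavan, "Derivative-free generalized multivariable super-twisting control for constrained Euler-Lagrange systems," arXiv:2609.34379, 2026.

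[7] J. Bohn and A. K. Sanyal, "Almost global finite-time stabilization of rigid body attitude dynamics using rotation matrices," *International Journal of Robust and Nonlinear Control*, vol. 26, no. 9, pp. 2008–2022, 2016.

[8] J. Welde, M. D. Kvalheim, and V. Kumar, "A compositional approach to certifying the almost global asymptotic stability of cascade systems," arXiv:2303.15535, 2023.

[9] P. Zgliczyński, "Geometric proof of the Grobman-Hartman theorem," arXiv:1405.6733, 2014.

[10] S. Yu, X. Yu, B. Shirinzadeh, and Z. Man, "Continuous finite-time control for robotic manipulators with terminal sliding mode," *Automatica*, vol. 41, no. 11, pp. 1957–1964, 2005.
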